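# Filtering for Integral Equations of the First Kind with Arbitrarily Placed Noisy Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study filter methods for a Fredholm equation of the first kind whose data are observed, with white noise, at arbitrary nonrandom points of an interval. No relation is assumed between the singular systems of the sampled and the continuous operator. The convergence criterion of Groetsch and Vogel, written in terms of the sampled singular values, is shown to be valid for every dense sequence of points if and only if the functions in the range of the operator obey a uniform bound on their independent zeros. For analytic kernels whose singular values decay no faster than exponentially, we find the order of the minimax error under Gaussian noise, on Sobolev-type classes, for every set of points. The three classical filters attain it with one computable parameter choice. If instead the decay is polynomial and the range contains enough smooth functions, then on some dense sequence no monotone filter converges, however it is chosen. For periodic convolution equations with regularly decaying eigenvalues $\lambda_i$, a convergent monotone filter exists for every dense sequence exactly when $\sum i^{-2}\log(1/\lambda_i)=\infty$.

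**1. Introduction.** Consider the equation

$$(Kx)(s)=\int_a^b k(s,t)x(t)\,dt=g(s),\qquad 0\le s\le 1. \tag{1}$$

We assume throughout that $k$ is real, that $s\mapsto k_s=k(s,\cdot)$ is continuous into $L^2(a,b)$, that the equation is scaled so that $\|k_s\|\le1$, and that $K$ has infinite rank. Let $\{\varphi_i,\psi_i;\mu_i\}$ be a singular system for $K$, in decreasing order, and put $\lambda_i=\mu_i^2$. The solution sought is the one of minimum norm, so $x$ ranges over $X=N(K)^\perp$.

The data are $d_i=g(s_i)+\varepsilon_i$, $1\le i\le n$. The points $s_i$ are nonrandom. The errors are white noise: they are uncorrelated, with mean zero and variance $\sigma^2>0$. Let $K_nx=((Kx)(s_i))_{i\le n}$, where $\mathbb R^n$ has the inner product $\langle\mathbf u,\mathbf v\rangle=n^{-1}\sum u_iv_i$. Let $\{\varphi_{in},\psi_{in};\mu_{in}\}$ be a singular system for $K_n$, again in decreasing order, and put $\lambda_{in}=\mu_{in}^2$. A filtered approximation has the form

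$$x_{n,w}=\sum_i w_{in}\mu_{in}^{-1}\langle\mathbf d,\psi_{in}\rangle\varphi_{in},\qquad 0\le w_{in}\le1,$$

where we set $\lambda_{in}=w_{in}=0$ beyond the rank of $K_n$ and omit those terms. For nonrandom factors $w_{in}$,

$$E\|x_{n,w}-x\|^2=\Big\|x-\sum_i w_{in}(x,\varphi_{in})\varphi_{in}\Big\|^2+\frac{\sigma^2}{n}\sum_i \frac{w_{in}^2}{\lambda_{in}}. \tag{2}$$

The filter is *monotone* if $w_{1n}\ge w_{2n}\ge\cdots$. We call it *standard*, and write $x_{n,\alpha}$ for $x_{n,w}$, if $w_{in}=w_\alpha(\lambda_{in})$, where $w_\alpha$ maps $[0,1]$ into itself and

$$w_\alpha(\lambda)\le\frac{2\lambda}{\lambda+\alpha},\qquad 1-w_\alpha(\lambda)\le\frac{2\alpha}{\lambda+\alpha}. \tag{3}$$

Tikhonov regularization, the singular value expansion truncated at $\lambda=\alpha$, and Landweber iteration with $\lfloor1/\alpha\rfloor$ steps are monotone and standard.

For exact data, density of the points is enough for convergence (Nashed and Wahba [15]). For noisy data, Groetsch and Vogel [6] proved convergence under conditions which, in terms of the sampled operator, read

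$$w_{in}\to1\ \text{ for each } i,\qquad \sum_i w_{in}^2/\lambda_{in}=o(n). \tag{4}$$

Besides density, they assumed that $\lambda_{in}$ is uniformly comparable to $\lambda_i$ and that $|(x,\varphi_{in})|\le c|(x,\varphi_i)|$. These hypotheses restrict the points and the solution in a way that is hard to check. Our purpose is to find out what is true without them.

The answer depends on the kernel, and it is the severely ill-posed equations that behave well. In Section 2 we characterize the kernels for which (4) implies convergence on every dense sequence. In Section 3 we show that, for a class containing the analytic kernels with exponential decay, the standard filters are of optimal order on Sobolev-type classes for every placement of the points. In Section 4 we show that polynomial decay, with a mild condition on the range, makes all monotone filters fail on some dense sequence. Section 5 locates the exact boundary for a regular class of convolution equations.

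The rates of Wahba [21], Lukas [12], Nychka and Cox [17], Bissantz et al. [3], and Blanchard and Mücke [4] concern points that follow a fixed distribution. Harrach, Jahn and Potthast [8] allow general discretizations, but use repeated measurements and a limiting or conditioning hypothesis. For arbitrary designs, Li [11] studied consistent estimation of linear functionals. Pathak, Wainwright and Xiao [18] give a variational formula for minimax risks on ellipsoids, whose estimator is tuned to the ellipsoid and is not in general a filter. For analytic functions, Demanet and Townsend [5] treat extrapolation from noisy equally spaced data, Belkin [2] gives eigenvalue bounds independent of the design, and Yarotsky [23] studies exact interpolation at general nodes. We know of no earlier characterization like Theorem 2, and of no result showing that ordinary filters are optimal for all designs.

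**2. Arbitrarily Sampled Noisy Data.** Write $u\otimes u$ for the operator $y\mapsto(y,u)u$, and put

$$S_n=\sum_{i=1}^n k_{s_i}\otimes k_{s_i},\qquad A_n=K_n^*K_n=S_n/n,\qquad D(\alpha)=\sum_i\frac{\lambda_{in}}{\lambda_{in}+\alpha}.$$

We write $\lambda_i(S)$ for the $i$th largest eigenvalue of an operator $S$, and $Q_{jn}$ for the orthogonal projection onto the span of $\varphi_{1n},\dots,\varphi_{jn}$. A *dense sequence* means a sequence of distinct points, dense in $[0,1]$, of which the first $n$ are used at stage $n$.

Call $t_1,\dots,t_j\in[0,1]$ *independent* if $k_{t_1},\dots,k_{t_j}$ are linearly independent. Define

$$c_j(x)=\sup\big\{\operatorname{dist}(x,\operatorname{span}\{k_{t_1},\dots,k_{t_j}\}):\ t_1,\dots,t_j\text{ independent}\big\},\qquad c_0(x)=\|x\|,$$

$$\delta_j=\sup\{\|Ky\|:\ \|y\|\le1,\ Ky\text{ vanishes at } j\text{ independent points}\}.$$

Thus $c_j(x)$ is the error of minimum norm collocation with exact data at the worst $j$ independent points. Both sequences are nonincreasing.

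If $y$ is a unit vector orthogonal to $j$ independent functions $k_{t_i}$, then $(K^*u,y)\le\delta_j\|u\|$. Hence $c_j(K^*u)\le\delta_j\|u\|$. Applying this to the first $l$ terms of the expansion of $x\in X$ gives

$$c_j(x)\le\Big(\sum_{i>l}(x,\varphi_i)^2\Big)^{1/2}+\frac{\delta_j}{\mu_l}\|x\|. \tag{5}$$

The decisive condition on the kernel will be

$$\delta_j\to0\quad\text{as } j\to\infty. \tag{Z}$$

It says that the number of independent zeros of $Ky\neq 0$ is bounded in terms of $\|y\|/\|Ky\|$. By (5), it implies that $c_j(x)\to0$ for every $x\in X$.

We first compare regularization with collocation. The identity (6) and the estimate of symmetric functions below are known from volume sampling [1], [7], [14]. There they serve to bound the error of collocation at random points by spectral quantities. We use them in the opposite direction.

LEMMA 1. *For any points, any $x$, and any integer $j$ with $0\le 2j\le D(\alpha)$,*

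$$\alpha\big((A_n+\alpha I)^{-1}x,x\big)\le c_j(x)^2.$$

*Proof.* Assume $j\ge1$, and work in the span of $x$ and the vectors $u_i=k_{s_i}/\sqrt n$. Let $a_1\ge a_2\ge\cdots$ be the eigenvalues of $A_n$ on this space, zeros included, and let $x_i$ be the corresponding coordinates of $x$. Let $e_j$ be the $j$th elementary symmetric function of the eigenvalues, and $e_j^{(i)}$ the same function with $a_i$ omitted. Since $2j\le D(\alpha)\le j+\alpha^{-1}\sum_{i>j}a_i$, we have $\sum_{i>j}a_i\ge j\alpha$. In particular $e_j>0$.

For a set $Y$ of $j$ indices, let $G_Y$ be the Gram determinant of $\{u_i:i\in Y\}$ and let $V_Y$ be their span. The Cauchy–Binet formula gives $\sum_YG_Y=e_j$. Adjoining $x$ to these vectors multiplies $G_Y$ by $\operatorname{dist}(x,V_Y)^2$. Comparing the coefficients of $z^{j+1}$ in

$$\det\big(I+z(A_n+x\otimes x)\big)-\det(I+zA_n)=z\sum_i x_i^2\prod_{l\ne i}(1+za_l)$$

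therefore gives

$$\sum_YG_Y\operatorname{dist}(x,V_Y)^2=\sum_i x_i^2e_j^{(i)}. \tag{6}$$

Only independent points contribute to the left side, so it is at most $e_jc_j(x)^2$.

Multiply each monomial of $e_{j-1}^{(i)}$ by the sum of the eigenvalues other than $a_i$ that do not occur in it. The total is $je_j^{(i)}$, and each multiplier is at least $\sum_{l>j}a_l\ge j\alpha$. Hence $e_j^{(i)}\ge\alpha e_{j-1}^{(i)}$, and

$$e_j=e_j^{(i)}+a_ie_{j-1}^{(i)}\le(1+a_i/\alpha)e_j^{(i)}.$$

The right side of (6) is thus at least $e_j\sum_i x_i^2\,\alpha/(a_i+\alpha)$. □

THEOREM 1. *For any points, any standard filter, and any $\alpha>0$,*

$$E\|x_{n,\alpha}-x\|^2\le 2\,c_{\lfloor D(\alpha)/2\rfloor}(x)^2+\frac{4\sigma^2D(\alpha)}{n\alpha}.$$

*Proof.* By (3), $(1-w_\alpha(\lambda))^2\le2\alpha/(\lambda+\alpha)$ and $w_\alpha(\lambda)^2/\lambda\le4\alpha^{-1}\lambda/(\lambda+\alpha)$. Insert these in (2) and use Lemma 1. □

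We can now say exactly when the criterion (4) needs no further hypothesis.

THEOREM 2. *The following are equivalent.*

(a) *The kernel satisfies* (Z).

(b) *For arbitrary points, which may change with $n$, and arbitrary nonrandom factors satisfying* (4), *we have $E\|x_{n,w}-x\|^2\to0$ for all $x\in X$.*

(c) *For every dense sequence, every truncated singular value expansion satisfying* (4) *converges in mean square for all $x\in X$.*

*For nonrandom monotone filters,* (4) *is also necessary for mean square convergence at all $x\in X$.*

*Proof.* Assume (a) and (4), and fix $j\geq 1$. For large $n$ we have $w_{4j,n}>0$, so $\alpha=\lambda_{4j,n}$ is positive and $D(\alpha)\ge2j$. Since $\alpha/(\lambda+\alpha)\ge\frac12$ for $\lambda\le\alpha$, Lemma 1 gives

$$\|x-Q_{4j,n}x\|^2\le2c_j(x)^2.$$

The first term in (2) is therefore at most $\max_{i\le4j}(1-w_{in})^2\|x\|^2+2c_j(x)^2$. Let $n\to\infty$ and then $j\to\infty$. This proves (b), which contains (c).

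Suppose that (a) fails. Then there are $\eta>0$ and $y_j\in X$ such that $\|y_j\|\le1$, $\|Ky_j\|\ge\eta$, and $Ky_j$ has $j$ independent zeros. A subsequence of the $y_j$ converges weakly to some $x\in X$, and $x\ne0$ because $K$ is compact.

We build a dense sequence in stages. At stage $j$, first append a new point within $1/j$ of the $j$th rational number in $[0,1]$. Then append $M$ copies of each of the $j$ zeros of $Ky_j$. As $M$ grows, $\lambda_j(S_n)\to\infty$ while $(S_ny_j,y_j)$ does not change. Choose $M$ so that, at the end $n=n_j$ of the stage,

$$\lambda_j(S_n)>j^2\big(1+(S_ny_j,y_j)\big). \tag{7}$$

Move the new points slightly so that all points are distinct and (7) still holds.

For $n_j\le n<n_{j+1}$, truncate the expansion after $j$ terms. The eigenvalues of $S_n$ increase with $n$, so $n^{-1}\sum_{i\le j}\lambda_{in}^{-1}\le1/j$, and (4) holds. At $n=n_j$, however, (7) gives $\|Q_{jn}y_j\|\le1/j$, and so

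$$\|x-Q_{jn}x\|\ge(x-Q_{jn}x,y_j)\ge(x,y_j)-\|x\|/j.$$

The right side tends to $\|x\|^2>0$ along the subsequence. Hence (c) fails.

Finally, the second part of (4) is necessary by (2). Suppose that a monotone filter has $w_{in}\le1-\eta$ for some $i$, some $\eta>0$, and infinitely many $n$. For each such $n$, some unit vector in $\operatorname{span}\{\varphi_1,\dots,\varphi_i\}$ is orthogonal to all $\varphi_{ln}$ with $l<i$. For this vector the first term in (2) is at least $\eta^2$. That contradicts convergence, since pointwise convergence of linear operators is uniform on the unit ball of a finite-dimensional space. □

Theorem 1 suggests a parameter choice that uses only $\sigma$ and the sampled singular values. Since $D$ is continuous, bounded and nonincreasing, there is exactly one $\alpha>0$ with

$$n\alpha=\sigma^2\exp\sqrt{D(\alpha)}. \tag{8}$$

For this $\alpha$, with $D=D(\alpha)$,

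$$E\|x_{n,\alpha}-x\|^2\le2c_{\lfloor D/2\rfloor}(x)^2+4De^{-\sqrt D}. \tag{9}$$

COROLLARY. *Assume* (Z), *and let $s_1,s_2,\dots$ be any sequence of points. If $\lambda_i(S_n)\to\infty$ for each $i$, then every standard filter with the choice* (8) *converges in mean square for all $x\in X$. This is the case for every dense sequence. If some $\lambda_i(S_n)$ stays bounded, then under Gaussian noise no method of any kind converges for all $x\in X$.*

*Proof.* If $D$ were bounded along a subsequence, then $n\alpha$ would be bounded too. Each term $\lambda_i(S_n)/(\lambda_i(S_n)+n\alpha)$ of $D$ would then tend to 1, which is a contradiction. So $D\to\infty$ and (9) applies.

A dense sequence visits every neighborhood of each of $i$ independent points infinitely often. Hence $\lambda_i(S_n)\to\infty$.

Suppose that $\lambda_i(S_n)\le M$ for all $n$. The unit vectors $x\in\operatorname{span}\{\varphi_1,\dots,\varphi_i\}$ with $(S_nx,x)\le M$ form a decreasing sequence of nonempty compact sets. A common element satisfies $\sum_l(Kx)(s_l)^2\le M$. Under Gaussian noise, every test between $x$ and $-x$ then has average error probability at least $\Phi(-\sqrt M/\sigma)$, where $\Phi$ is the standard normal distribution function. □

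For smooth kernels, (Z) follows from quasi-analyticity of the range.

PROPOSITION 1. *If $s\mapsto k_s$ is infinitely differentiable and no nonzero function in the range of $K$ has a zero of infinite order in $[0,1]$, then* (Z) *holds.*

*Proof.* Otherwise take $y_j$ and a weak limit $x\neq0$ as in the proof of Theorem 2. Weak convergence is uniform on compact sets, so along the subsequence each derivative of $Ky_j$ converges uniformly to that of $Kx$. Some interval of length $1/\lfloor\sqrt j\rfloor$ contains at least $\sqrt j$ zeros of $Ky_j$. Along a further subsequence these intervals shrink to a point. By Rolle's theorem all derivatives of $Kx$ vanish there, which is a contradiction. □

**3. Optimal Rates for Every Set of Points.** We now strengthen (Z) to the requirement that, for some positive integer $L$,

$$\delta_{Ll}\le e^{-l}\mu_l\qquad(l=1,2,\dots). \tag{10}$$

For $q>0$ let

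$$\Theta_q=\Big\{x\in X:\ \sum_i i^{2q}(x,\varphi_i)^2\le1\Big\}.$$

For harmonic continuation these are Sobolev balls. Let $m$ be the number of indices $i$ with $n\lambda_{in}\ge\sigma^2$, that is, the number of sampled singular values that reach the noise level. This one number determines the attainable accuracy.

THEOREM 3. *Assume* (10). *For all $n$, all $\sigma$, all points and all $q>0$, every standard filter with the choice* (8) *satisfies*

$$\sup_{x\in\Theta_q}E\|x_{n,\alpha}-x\|^2\le C(1+m)^{-2q},$$

*where $C$ depends only on $L$ and $q$. If the noise is Gaussian, then every measurable function $T$ of the data satisfies*

$$\sup_{x\in\Theta_q}E\|T(\mathbf d)-x\|^2\ge\tfrac17(1+m)^{-2q}.$$

*Proof.* By (5) and (10), $c_{Ll}(x)\le(l+1)^{-q}+e^{-l}$ for $x\in\Theta_q$ and $l\ge0$. Taking $l=\lfloor D/(2L)\rfloor$, we see that the right side of (9) is at most $C(1+D)^{-2q}$. For the upper bound it remains to show that $m\le C(1+D)$.

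Put $\beta=\sigma^2/n$ and $l=\lfloor m/(4L)\rfloor$. We may suppose $l\ge1$. Then $D(\beta)\ge m/2\ge2Ll$. Choose a unit vector $y\in\operatorname{span}\{\varphi_1,\dots,\varphi_l\}$ orthogonal to $\varphi_{1n},\dots,\varphi_{l-1,n}$. Lemma 1, (5) and (10) give

$$\frac{\beta}{\lambda_{ln}+\beta}\le\beta\big((A_n+\beta I)^{-1}y,y\big)\le c_{Ll}(y)^2\le e^{-2l}.$$

Hence $\lambda_{ln}\ge\beta(e^{2l}-1)\ge\beta e^l$. If $l\ge\sqrt D$, then $\lambda_{ln}\ge\alpha$ by (8), and so $D\ge l/2$. In every case $l\le\max(\sqrt D,2D)$, as required.

For the lower bound, choose $x\in\operatorname{span}\{\varphi_1,\dots,\varphi_{m+1}\}$ of norm $(1+m)^{-q}$, orthogonal to $\varphi_{1n},\dots,\varphi_{mn}$. Then $\pm x\in\Theta_q$ and $\sum_i(Kx)(s_i)^2\le\sigma^2$. The sign of $(T(\mathbf d),x)$ is a test between $x$ and $-x$, so its average error probability is at least $\Phi(-1)>1/7$. When the test errs, the error of $T$ is at least $\|x\|$. □

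The choice (8) does not involve $q$, so one approximation is of optimal order on all the classes at once.

Call the kernel *analytic* if $s\mapsto k_s$ extends holomorphically to a complex neighborhood of $[0,1]$. For analytic kernels with exponential decay, the order of $m$ can be read from the points alone. Define

$$\Delta_j=\min\Big\{\sum_{i=1}^nP(s_i)^2:\ P\text{ real and monic of degree } j\Big\},\qquad r=\min\{j\geq 0:\Delta_j<\sigma^2\}.$$

THEOREM 4. *Suppose that the kernel is analytic and that $\mu_i\ge ce^{-pi}$ for some $c,p>0$. Then* (10) *holds, and $(1+m)/(1+r)$ lies between positive constants that depend only on the kernel. Thus the minimax mean square error on $\Theta_q$ under Gaussian noise has exact order $(1+r)^{-2q}$, uniformly in $n$, $\sigma$ and the points.*

*Proof.* Choose a bounded convex open neighborhood $\Omega$ of $[0,1]$ on which $k_s$ is holomorphic with $\|k_s\|\le M$. For $z\in\Omega$, let $b_z$ map $\Omega$ conformally onto the unit disk with $b_z(z)=0$. If $g=Ky$ has zeros $z_1,\dots,z_j\in\Omega$, counted with multiplicity, the maximum principle gives

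$$|g|\le M\|y\|\prod_{i\le j}|b_{z_i}|. \tag{11}$$

There are constants $\rho<1$ and $B\geq 1$ with $|b_z(s)|\le\min(\rho,B|s-z|)$ for $s,z\in[0,1]$. Hence $\delta_j\le M\rho^j$, and (10) holds for large $L$. In the rest of the proof, $C$ denotes constants depending only on the kernel.

Let $P$ attain $\Delta_r$. We may assume that its zeros lie in $[0,1]$, since moving each zero to the nearest point of $[0,1]$ does not increase $|P|$ there. The $y$ for which $Ky$ is divisible by $P(s)(s-\frac12)^j$ form a subspace of codimension at most $r+j$. For such $y$, (11) gives $|Ky|\le MB^r\rho^j\|y\|\,|P|$ on $[0,1]$. Choose $j\le C(1+r)$ with $MB^r\rho^j\le1$. Then $(S_ny,y)\le\Delta_r\|y\|^2$ on this subspace, so $\lambda_{r+j+1}(S_n)<\sigma^2$. Thus $m\le C(1+r)$.

Conversely, take a unit vector $y\in\operatorname{span}\{\varphi_1,\dots,\varphi_{m+1}\}$ with $(S_ny,y)\le\sigma^2$, and put $g=Ky$. Then $\max_{[0,1]}|g|\ge\mu_{m+1}\ge e^{-C(1+m)}$. Fix a convex open neighborhood $\Omega'$ of $[0,1]$ with closure in $\Omega$. Since $|b_z(s)|$ is bounded away from 1 for $z\in\Omega'$ and $s\in[0,1]$, (11) shows that $g$ has $j\le C(1+m)$ zeros $z_i$ in $\Omega'$.

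Write $g=u\prod_i \tilde b_{z_i}$, where the $\tilde b_z$ are the corresponding maps for $\Omega'$. Then $u$ has no zeros in $\Omega'$, and $|g|\le|u|\le M$ there. Harnack's inequality for $\log(M/|u|)$ gives $|u|\ge e^{-C(1+m)}$ on $[0,1]$. Schwarz's lemma gives $|\tilde b_z(s)|\ge|s-z|/\operatorname{diam}\Omega'$. Therefore

$$|g(s)|\ge e^{-C(1+m)}\prod_{i\le j}|s-z_i|\qquad(0\le s\le1).$$

The real part of $\prod(s-z_i)$ is monic of degree $j$, so $\Delta_j\le e^{C(1+m)}\sigma^2$. Multiplication by $s-\frac12$ shows that $\Delta_{i+1}\le\Delta_i/4$ for every $i$. Hence $r\le C(1+m)$. □

**4. Divergence on Dense Sequences.** When (Z) fails, Theorem 2 shows only that the criterion (4) can mislead. We now show that for the usual mildly ill-posed equations no other criterion could succeed.

Call a dense sequence *bad* if there is a unit vector $x\in X$ such that, under Gaussian noise,

$$\limsup_{n\to\infty}\ \operatorname{Prob}\Big\{\inf_w\|x_{n,w}-x\|\ge\tfrac14\Big\}\ge\tfrac12,$$

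where the infimum is over all monotone filters. The filter may thus depend on the data and even on $x$. By (2), no nonrandom monotone filter converges in mean square at this $x$ under any white noise of variance $\sigma^2$.

For an interval $J\subset[0,1]$ put $A_J=|J|^{-1}\int_Jk_s\otimes k_s\,ds$. We need to imitate a multiple of $A_J$ by points of unit weight. We use the following form of the Marcus–Spielman–Srivastava theorem [13], due to Kyng, Luh and Song [10]: for any finitely many vectors $u_i$ there are signs such that

$$\Big\|\sum\pm\,u_i\otimes u_i\Big\|\le4\Big\|\sum\|u_i\|^2u_i\otimes u_i\Big\|^{1/2}. \tag{12}$$

The repeated halving in the next proof is a known device; compare [16].

LEMMA 2. *Let $\bar S$ be a positive multiple of $A_J$ and let $\tau\ge225$. There are finitely many distinct points $t_i\in J$, avoiding any given finite set, such that*

$$\pm\Big(\sum_i k_{t_i}\otimes k_{t_i}-\bar S\Big)\le15\tau^{-1/2}(\bar S+\tau I).$$

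*Proof.* Put $W=(\bar S+\tau I)^{-1/2}$. Approximate $\bar S$, to within 1 in norm, by a finite sum $S=\sum a_ik_{t_i}\otimes k_{t_i}$ with nonnegative dyadic rational weights. We remove their binary digits one at a time.

Suppose that all $a_i$ are multiples of $2^{-l}$, where $l\ge1$, and that $\|WSW\|\le2$. Apply (12) to the vectors $u_i=2^{-l/2}Wk_{t_i}$ for which $a_i$ is an odd multiple of $2^{-l}$. These satisfy $\|u_i\|^2\le2^{-l}/\tau$ and $\sum u_i\otimes u_i\le WSW$. Change the corresponding weights by $\pm2^{-l}$, with the signs from (12). All weights become nonnegative multiples of $2^{1-l}$, and $WSW$ changes by at most $4(2^{1-l}/\tau)^{1/2}$ in norm.

These bounds sum to less than $14\tau^{-1/2}$, so $\|WSW\|\le2$ persists until the weights are integers. Now replace each $t_i$ by $a_i$ distinct nearby points, changing $S$ by at most 1. Altogether, $\|W(S-\bar S)W\|\le14\tau^{-1/2}+2/\tau\le15\tau^{-1/2}$. □

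LEMMA 3. *Suppose that no dense sequence is bad, and let $F\subset X$ be a finite-dimensional subspace. There is an $N$ with the following property. Let $0<t\le1$, and divide $[0,1]$ into $M$ equal intervals. If on each interval $(Ky)^2\le t/8$ for some unit vector $y\in F$, then at most $MN\log_2(2/t)$ of the $\lambda_i$ exceed $t$.*

*Proof.* We claim that there is an $N$ such that, for all $J$ and all $t>0$, the operator $A_J$ has at most $N$ eigenvalues in $[t,2t]$ whenever $(A_Jy,y)\le t/8$ for some unit vector $y\in F$.

Granting this, apply it to $t,2t,4t,\dots$. Since $\|A_J\|\le1$, each of the $M$ operators $A_J$ has at most $N\log_2(2/t)$ eigenvalues above $t$. Their average is $K^*K$. Its quadratic form is at most $t$ on the unit vectors orthogonal to all the corresponding eigenvectors, and the lemma follows.

Suppose that the claim is false. We build a dense sequence in stages. At stage $j$, append a new point within $1/j$ of the $j$th rational, and let $S'$ be the sum of $k_s\otimes k_s$ over the points chosen so far. Choose $\tau$ with $15\tau^{-1/2}+\|S'\|/\tau\le1/20$. Then choose $J$, $t$ and a unit vector $y_j\in F$ such that $(A_Jy_j,y_j)\le t/8$ and $A_J$ has $N_j\ge j\tau$ eigenvalues in $[t,2t]$.

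Append the points given by Lemma 2 for $\bar S=(\tau/t)A_J$. At the end of the stage,

$$\pm(S_n-\bar S)\le(\bar S+\tau I)/20.$$

By the minimax principle, $S_n$ has $N_j$ consecutive eigenvalues in $[0.9\tau,3\tau]$. Let $l$ be the largest of their indices. Also $(S_ny_j,y_j)\le0.2\tau$, so $\|Q_{ln}y_j\|^2\le\frac14$. Along a subsequence of stages, $y_j$ converges in norm to a unit vector $x\in F$, and eventually $\|x-Q_{ln}x\|^2\ge\frac12$.

At the end of such a stage, put $x_i=(x,\varphi_{in})$ and $\xi_i=\mu_{in}^{-1}\langle\boldsymbol\varepsilon,\psi_{in}\rangle$. The $\xi_i$ are independent centered Gaussian variables with variances $\sigma^2/\lambda_i(S_n)$. The $i$th coordinate of $x_{n,w}-x$ is $w_{in}\xi_i-(1-w_{in})x_i$.

Every monotone filter with $w_{ln}\ge\frac12$ satisfies

$$\|x_{n,w}-x\|\ge\tfrac12\Big(\sum_{l-N_j<i\le l}\xi_i^2\Big)^{1/2}-1.$$

The right side tends to infinity in probability, because $N_j/\tau\ge j$.

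Every monotone filter with $w_{ln}<\frac12$ satisfies

$$\|x_{n,w}-x\|^2\ge\tfrac14\Big(\|x^0\|^2+\sum_{i>l,\ x_i\xi_i\le0}x_i^2\Big),$$

where $x^0$ is the component of $x$ in $N(K_n)$. The values of the bracket at $\xi$ and at $-\xi$ add up to at least $\|x-Q_{ln}x\|^2\ge\frac12$. So with probability at least $\frac12$ the right side is at least $\frac1{16}$.

The sequence is therefore bad, contrary to hypothesis. □

THEOREM 5. *Suppose that $\lambda_i\ge ci^{-p}$ for infinitely many $i$, where $c,p>0$. Suppose also that, for some integer $\nu>p/2$, the range of $K$ contains $\nu+1$ linearly independent functions of class $C^\nu[0,1]$. Then there is a bad dense sequence.*

*Proof.* Let $F\subset X$ be spanned by the preimages of these functions. For any interval of length $1/M$, there is a unit vector $y\in F$ such that $Ky$ and its first $\nu-1$ derivatives vanish at the left endpoint. By Taylor's theorem, $|Ky|\le CM^{-\nu}$ on the interval, with $C$ depending only on $F$.

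If no dense sequence were bad, Lemma 3 would show that only $O(M\log M)$ of the $\lambda_i$ exceed $8C^2M^{-2\nu}$. Then $\lambda_i=O((\log i/i)^{2\nu})=o(i^{-p})$, which is a contradiction. □

The failure belongs to the filters and is not caused by a lack of information. Every dense sequence has a uniformly distributed subsequence. If all other data are discarded, then $A_n\to K^*K$ in norm. For fixed $\beta$ and $\alpha\le\beta$, we have $\alpha(A_n+\alpha I)^{-1}\le\beta(A_n+\beta I)^{-1}\to\beta(K^*K+\beta I)^{-1}$, so the bias of a standard filter tends to zero whenever $\alpha\to0$. The variance is at most $4\sigma^2/(n\alpha^2)$. Hence $\alpha=n^{-1/3}$, with $n$ counting the retained points, gives convergence.

**5. Some Illustrations.** We begin with convolution equations, where the two kinds of behavior meet. Let $k(s,t)=h(s-t)$ on $[0,1]^2$, where $h$ has period 1, $\hat h(0)\ne0$, and

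$$|\hat h(i)|=e^{-\omega(|i|)}\qquad(i\ne0).$$

We say that the decay is *regular* if $\omega(u)$, $u\ge1$, is a nondecreasing convex function of $\log u$.

THEOREM 6. *For a periodic convolution equation with regular decay, exactly one of the following holds.*

(i) *$\sum_i i^{-2}\log(1/\lambda_i)=\infty$. Then* (Z) *holds, and every standard filter with the choice* (8) *converges in mean square for every dense sequence and every $x$.*

(ii) *$\sum_i i^{-2}\log(1/\lambda_i)<\infty$. Then there is a bad dense sequence.*

*Proof.* Since $\lambda_{2i+2}\le e^{-2\omega(i)}\le\lambda_{2i}$, the series converges if and only if $\int_1^\infty\omega(u)u^{-2}du$ does.

In case (i), the slopes of $\omega$ as a function of $\log u$ are unbounded. So $h$ is smooth, and the numbers $M_l=\sup_{u\ge1}u^{l+1}e^{-\omega(u)}$ are finite and logarithmically convex. By the Cauchy–Schwarz inequality, $|(Ky)^{(l)}|\le C(2\pi)^lM_l\|y\|$.

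Put $T(u)=\sup_{l\geq 0} u^l/M_l$. The Denjoy–Carleman theorem [19, Theorem 19.11] states that, if $\int^\infty u^{-2}\log T(u)\,du=\infty$, then no nonzero function with these derivative bounds has a zero of infinite order.

For large $u$, let $\gamma\ge1$ be the slope of a supporting line to $\omega$ at $\log u$, and take $l=\lfloor\gamma\rfloor-1$. Then $M_l\le\sup_{v\ge1}v^\gamma e^{-\omega(v)}=u^\gamma e^{-\omega(u)}$. Hence $T(u)\ge u^{-2}e^{\omega(u)}$, and the integral diverges. Proposition 1 and the Corollary now apply.

In case (ii) we use Ingham's construction [9]. Put $u_l=\inf\{u\ge1:\omega(u)+\log u\ge l\}$. Then

$$\sum_{l\ge1}\frac1{u_l}\le\int_1^\infty\frac{\omega(u)+\log u}{u^2}\,du<\infty.$$

Choose $l_0$ with $\sum_{l\ge l_0}1/u_l<\frac14$. Let $g$ be the convolution of the uniform densities on $[-1/u_l,1/u_l]$, $l\ge l_0$, extended with period 1.

Each factor with $u_l\le|i|$ contributes at most $1/e$ to $|\hat g(i)|$. Hence $|\hat g(i)|\le Ce^{-\omega(|i|)}/|i|$ for $i\neq 0$, and all translates of $g$ lie in the range of $K$. One translate vanishes on $[0,\frac12]$ and another on $[\frac12,1]$.

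If no dense sequence were bad, Lemma 3 would apply with $M=2$ and every $t\in(0,1]$. It would give $\lambda_i\le Ce^{-ci}$ for some $c>0$, and the series would diverge. □

Thus decay like $\exp(-i/\log i)$ permits filtering on every dense sequence. Decay like $\exp(-i/\log^2i)$ does not, although that kernel is also infinitely differentiable.

For numerical differentiation, $(Kx)(s)=\int_0^sx(t)\,dt$, the eigenvalues are of order $i^{-2}$ and the range contains $s$, $s^2$ and $s^3$. Theorem 5 applies with $\nu=2$. So there is a dense sequence on which Tikhonov regularization, truncation and Landweber iteration all fail for some solution, whatever rule selects the parameter.

For harmonic continuation in the disk, the kernel is a multiple of the Poisson kernel and the singular values decay geometrically. Theorem 4 applies. It also applies to the Laplace transform $k(s,t)=e^{-(1+s)t}$, $t>0$. There $KK^*$ becomes a convolution with a hyperbolic secant on an interval after a logarithmic change of variable, and its eigenvalues decay at an exactly exponential rate by Widom [22].

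For these two equations, suppose that the points have equal spacing $\ell/n$ and so fill an interval of length $\ell\le1$, which may depend on $n$. The norms of the discrete Chebyshev polynomials [20, §2.8] give

$$\Delta_j=\frac{n\ell^{2j}}{2j+1}\binom{2j}{j}^{-2}\prod_{i=1}^j\Big(1-\frac{i^2}{n^2}\Big).$$

For $j<n$ this lies between $n(c\ell)^{2j}$ and $n(\ell/2)^{2j}$, with an absolute constant $c>0$. For fixed $\sigma$, the minimax mean square error on $\Theta_q$ therefore has exact order

$$\Big(1+\frac{\log n}{\log(2/\ell)}\Big)^{-2q},$$

and the standard filters attain it with the choice (8). It tends to zero precisely when $\log(1/\ell)=o(\log n)$.

Theorem 3 also covers faster decay. For $k(s,t)=\exp(-(s-t)^2)$ on $[0,1]^2$, the remainder formula for polynomial interpolation and Cauchy's estimates give

$$\delta_j\le\sup_s\|\partial_s^jk_s\|/j!\le C^jj^{-j/2}.$$

By [22], $\mu_l\ge c\,l^{-pl}$ for some $c,p>0$. Hence (10) holds, and the standard filters with the choice (8) are again of optimal order on each $\Theta_q$ for every set of points.
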